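# Nearly Ideal Set Cover Is Hard to Round: A limit on making the integrality gap constructive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the linear-programming relaxation of a binary integer program has integrality gap $g$ over all nonnegative objectives. By a theorem of Carr and Vempala, $g$ times any fractional solution dominates a convex combination of integer solutions. For $g=1$ the combination can be found in polynomial time. Carr, Haddadan and Phillips asked what factor is achievable for $g>1$.

We show that a gap close to 1 is of no help, even for the textbook relaxations of vertex cover and set cover. Let $k$ be a power of two and let $\epsilon>0$. Set cover with frequency $k$ is NP-hard to approximate within $k-\epsilon$ on instances whose gap is at most $1+\epsilon$ for every cost vector. So the best polynomial-time factor jumps from 1 to the trivial value $k$ as soon as $g>1$, and no function of $g$ alone is achievable. For sets of size at most $B$ we prove hardness $(\ln B)^{1-\delta}$, under randomized reductions, on instances with gap $O(\ln\ln B)$. The proofs use a strengthening of the Unique Games Theorem in which every individual constraint is satisfied with high probability.

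## 1 Introduction

This paper is about rounding integer programs (IPs) whose linear-programming (LP) relaxation is known to be very good. A small integrality gap guarantees a cheap integer solution. Most proofs of a small gap are rounding algorithms, so it is natural to hope that the gap can always be turned into an algorithm. The hope is strongest when the gap is small for every nonnegative objective. An algorithm can then change costs and forbid variables, and the LP remains a reliable guide.

We study this question for the simplest covering programs. An instance is a hypergraph $H=(V,E)$ with nonempty edges, given explicitly. A *cover* is a set of vertices that meets every edge, and $\tau(H)$ is the least size of a cover. The LP relaxation has feasible region
$$P(H)=\Big\{x\in\mathbb R^V_{\ge0}:\ \sum_{v\in e}x_v\ge1\text{ for }e\in E\Big\}.$$
This is set cover, with vertices as sets and edges as elements. The size of an edge is the *frequency* of an element, and the degree of a vertex is the size of a set. For costs $c$, let $z_{IP}(H,c)$ and $z_{LP}(H,c)$ be the integer and fractional optima.

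**Definition 1.** The integrality gap $g(H)$ is the least $g\ge1$ such that $z_{IP}(H,c)\le g\cdot z_{LP}(H,c)$ for all $c\ge0$.

Instances with $g(H)=1$ are called *ideal* [Leh79]. The gap has the following dual description.

**Theorem 2** (Carr, Vempala [CV04]). *We have $g(H)\le C$ if and only if for every $x\in P(H)$ there is a random cover $Z$ with $\Pr[v\in Z]\le Cx_v$ for all $v$.*

We call such a distribution a *decomposition of $x$ with factor $C$*. For ideal instances, linear programming finds one with factor 1. Carr, Haddadan and Phillips [CHP20] asked for the smallest factor achievable in polynomial time on a class of binary IPs with gap $g>1$. Their Fractional Decomposition Tree (FDT) algorithm guarantees $g^{|\mathrm{supp}(x)|}$. It does far better in their experiments, which include vertex cover, and they propose it as a tool for estimating gaps.

Set cover has two classical guarantees that ignore the gap. If edges have size at most $k$, the single cover $\{v:x_v\ge1/k\}$ has factor $k$ [Hoc82]. If degrees are at most $B$, the greedy algorithm is within $1+\ln B$ of the LP [Chv79]. We ask whether a small gap lets one improve on these.

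### 1.1 Hardness and Theory Contributions

Our main result is proved in Sections 2 and 3.

**Theorem 3.** *Let $k\ge2$ be a power of two and let $0<\epsilon<1/3$. Given a $k$-uniform hypergraph $H$ on $n$ vertices, it is NP-hard to distinguish between:*

- *(Yes) $g(H)\le1+\epsilon$, and hence $\tau(H)\le(1+\epsilon)n/k$.*
- *(No) $\tau(H)\ge(1-\epsilon)n$, and hence $g(H)\ge(1-\epsilon)k$.*

Both implications hold because the constant vector $1/k$ lies in $P(H)$. The theorem answers the question of [CHP20] exactly for these problems.

**Corollary 4.** *Assume $\mathrm P\ne\mathrm{NP}$. Let $k\ge 2$ be a power of two, $g>1$ and $C<k$. On $k$-uniform instances with gap at most $g$, no polynomial-time algorithm finds decompositions with factor $C$, or even covers of size at most $C\tau(H)$. Also, no polynomial-time algorithm estimates the gap of a $k$-uniform instance within a factor $C$.*

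Since $k$ is arbitrary, set cover with gap $1+\epsilon$ has no constant-factor approximation. In Section 4 we show that the greedy guarantee is nearly optimal even when the gap is exponentially smaller than it.

**Theorem 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\delta>0$ there is a constant $a$ such that the following holds for all large $B$. On instances with degrees at most $B$ and gap at most $a\ln\ln B$, no polynomial-time algorithm finds covers of size at most $(\ln B)^{1-\delta}\tau(H)$.*

Both theorems start from a *unique game*. This is a bipartite multigraph in which each edge $e=(w,v)$, with $w$ on the left, carries a permutation $\pi_e$ of an alphabet $\Sigma$. A labeling $\lambda$ of the vertices *satisfies* $e$ if $\pi_e(\lambda(w))=\lambda(v)$. The *value* is the largest fraction of edges satisfied by a labeling. A left vertex is *happy* if all of its edges are satisfied. In Section 5 we prove the following.

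**Theorem 6.** *For every $\xi>0$ there is an alphabet $\Sigma$ such that, given a left-regular unique game over $\Sigma$, it is NP-hard to distinguish between:*

- *(Yes) There is a random labeling under which every left vertex is happy with probability at least $1-\xi$.*
- *(No) The value is at most $\xi$.*

### 1.2 Earlier work

Feige and Jozeph [FJ15] showed, under standard assumptions, that some LP relaxations cannot be rounded to their integrality gap in polynomial time. Their relaxations are built for the purpose and come with a prescribed objective. Ours are the standard ones, with the gap given as a promise over all objectives.

#### 1.2.1 Minimum vertex cover problem

For a graph with an edge, $g(G)=2-2/\chi_f(G)$, where $\chi_f$ is the fractional chromatic number [Sin19]. Khot and Regev [KR08] derived hardness $2-\epsilon$ from unique games. Bansal and Khot [BK09] did so for graphs that become bipartite after deleting an $\epsilon$ fraction of the vertices. These results do not bound $g(G)$, since the costs can be concentrated on the exceptional vertices. It is also NP-hard to 3-color graphs that map to a long odd cycle [KOWŽ23], but this does not exclude large independent sets. The idea of randomizing a proof in order to bound $\chi_f$ is due to Feige and Kilian [FK98].

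#### 1.2.2 Set cover problem

With no promise on the gap, the hardness factors $k-\epsilon$ (from unique games) and $\ln B-O(\ln\ln B)$ are known [KR08, Tre01]. Recognizing ideal instances is coNP-complete [DFZ08]. None of these results gives hardness of optimization when the gap is small.

#### 1.2.3 Unique games

The Unique Games Conjecture was recently proved [Ope26], after the 2-to-2 theorem [KMS17, DKK+18, BKS19, KMS23]. In its Yes case one labeling satisfies most edges. Theorem 6 requires that no part of the game be exceptional, and we do not know how to deduce it from that statement. We therefore go through a complete reduction.

The gadget in Section 5.2 and the plan of Section 5.3 are not ours. To our knowledge they are due to [Ope26], and we have rederived them so that no property of that proof has to be assumed. Our contribution in Section 5 is the uniform guarantee in the Yes case.

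### 1.3 Contribution summary

- We determine the best polynomial-time decomposition factor, at every gap $g>1$, for vertex cover and for set cover whose frequency is a power of two.
- We show that, for these problems, the trivial estimate of an instance's gap cannot be improved.
- We separate the gap exponentially from the achievable factor for set cover with small sets.
- We prove that unique games remain hard with uniform completeness.

## 2 Finding a Vertex Cover

In this section we prove Theorem 3 for $k=2$, assuming Theorem 6. We obtain it from the following statement about independent sets.

**Lemma 7.** *Let $0<\epsilon<1/3$. Given a graph $G$ on $n$ vertices, it is NP-hard to distinguish between:*

- *(Yes) Some random independent set contains each vertex with probability at least $(1-\epsilon)/2$.*
- *(No) Every independent set has fewer than $\epsilon n$ vertices.*

### 2.1 Sites

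We first set up notation that Section 4 also uses. Fix a game from Theorem 6, a finite set $\Omega$ and an integer $T$. A *site* is a pair $(w,y)$, where $w$ is a left vertex and $y\in\Omega^{\Sigma\times[T]}$. For an edge $e=(w,v)$ define
$$s(e,y)=(w,y^e),\qquad y^e_{\sigma,t}=y_{\pi_e(\sigma),t}.$$
If $\lambda$ satisfies $e$, then
$$y^e_{\lambda(w),t}=y_{\lambda(v),t}.\tag{1}$$

For a set $S$ of sites and a right vertex $v$, let $f_v(y)$ be the probability that $s(e,y)\in S$ for a uniform edge $e$ at $v$. We always sample right vertices in proportion to their degrees. By left-regularity, the average of $\mathbb Ef_v$ over $v$ is the density of $S$.

Let $\mathsf P$ be a symmetric Markov operator on $\Omega$. Let $\rho$ be its largest absolute eigenvalue on functions of mean zero, and assume $\rho<1$. We let $\mathsf P$ act independently on all coordinates of a product space.

Write $\mathrm{Inf}^{\le d}_i(f)$ for the Fourier weight of $f$ on terms of degree at most $d$ that involve coordinate $i$. It is convex in $f$. For $f$ with values in $[0,1]$, each such influence is at most 1 and their sum is at most $d$.

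Let $\Gamma_\rho(\alpha,\beta)$ be the probability that two standard Gaussians with correlation $\rho$ lie below their $\alpha$- and $\beta$-quantiles. For $|\rho|<1$ it is increasing in $\alpha,\beta$, and positive when $\alpha,\beta>0$. Cauchy–Schwarz and Gaussian hypercontractivity give
$$\Gamma_\rho(\alpha,\beta)\le\alpha^{1/2}\beta^{1/(1+\rho^2)}.\tag{2}$$

**Theorem 8** (Dinur, Mossel, Regev [DMR09]). *Given $\mathsf P$ and $\eta>0$, there are $d$ and $\zeta>0$ such that the following holds for all $N$. If $f,h:\Omega^N\to[0,1]$ satisfy $\min(\mathrm{Inf}_i^{\le d}(f),\mathrm{Inf}_i^{\le d}(h))<\zeta$ for all $i$, then*
$$\Gamma_{-\rho}(\mathbb Ef,\mathbb Eh)-\eta\ \le\ \langle h,\mathsf Pf\rangle\ \le\ \Gamma_\rho(\mathbb Ef,\mathbb Eh)+\eta.\tag{3}$$

Call a right vertex $v$ *smooth* if (3) holds for $f=f_v$ and every $h$ with values in $[0,1]$.

**Lemma 9.** *Suppose $\xi$ is small enough in terms of $\mathsf P$ and $\eta$. In the No case, for every $T$ and $S$, at most an $\eta$ fraction of the right vertices are not smooth.*

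*Proof.* If $v$ is not smooth, some coordinate $(\sigma,t)$ has influence at least $\zeta$ on $f_v$. Label $v$ with $\sigma$. By convexity, for at least a $\zeta/2$ fraction of the edges $e=(w,v)$, the coordinate $(\pi_e^{-1}(\sigma),t)$ has influence at least $\zeta/2$ on $1_S(w,\cdot)$.

Each $w$ has at most $2d/\zeta$ coordinates of that much influence. Label $w$ with the first component of a random one, if there is any. If more than an $\eta$ fraction of the vertices $v$ were not smooth, the value would exceed $\eta\zeta^2/(4d)$. So it suffices to take $\xi$ below this number. ∎

### 2.2 Proof of Lemma 7

The construction adapts those of [KR08, DMR09]. Let $\Omega$ be the cycle of length $q=2j+1$, with $j$ so large that $(j-1)/q\ge1/2-\epsilon/4$. Let $A\subset\Omega$ be an independent set of size $j$. Let $\mathsf P$ be the random walk on the cycle, which has $\rho<1$ because $q$ is odd. Choose a positive
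$$\eta<\min\{\epsilon/4,\ \Gamma_{-\rho}(\epsilon/4,\epsilon/4)\},$$
and then choose $\xi\le\epsilon/2$ as in Lemma 9.

A site $(w,y)$ is *balanced* if, for every $\sigma\in\Sigma$, at least a $(j-1)/q$ fraction of the indices $t$ have $y_{\sigma,t}\in A$. Choose the constant $T$ so large that at least half of the sites are balanced.

The vertices of $G$ are the balanced sites. Join $s(e,y)$ and $s(e',y')$ whenever $e,e'$ have the same right endpoint and $y,y'$ are adjacent on the cycle in every coordinate.

**The Yes case.** Take the random labeling $\lambda$ and an independent uniform $t\in[T]$. Let $I$ consist of the balanced sites $(w,y)$ such that $w$ is happy and $y_{\lambda(w),t}\in A$. Each balanced site lies in $I$ with probability at least
$$(1-\epsilon/2)(1/2-\epsilon/4)\ge(1-\epsilon)/2.$$
Suppose $s(e,y)$ and $s(e',y')$ lie in $I$, where $e,e'$ have right endpoint $v$. By (1), both $y_{\lambda(v),t}$ and $y'_{\lambda(v),t}$ lie in $A$, so they are not adjacent. Hence $I$ is independent.

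This also shows that $G$ has no loop in the Yes case. If the construction produces a loop, we output a clique on more than $1/\epsilon$ vertices instead.

**The No case.** Suppose $S$ is independent and $|S|\ge\epsilon n$. Then $\langle f_v,\mathsf Pf_v\rangle=0$ for every $v$. The density of $S$ among all sites is at least $\epsilon/2$, so $\mathbb Ef_v\ge\epsilon/4$ for at least an $\epsilon/4$ fraction of the vertices $v$. One of these is smooth. For it, (3) gives $\langle f_v,\mathsf Pf_v\rangle>0$, a contradiction. ∎

The Yes case has a small gap by the standard argument behind the formula of [Sin19].

**Lemma 10.** *In the Yes case of Lemma 7, $g(G)\le1+\epsilon$.*

*Proof.* For any $c\ge0$ the LP has an optimal solution $x\in\{0,\frac12,1\}^V$ [NT74]. Take the vertices of value 1, together with the vertices of value $\frac12$ outside the random independent set. This is a cover, and it contains each $v$ with probability at most $(1+\epsilon)x_v$. ∎

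## 3 Set Cover with Bounded Frequency

In this section we prove Theorem 3 and Corollary 4. For graphs we could use half-integrality to control all fractional solutions. Hypergraphs lack this property, so we build them by an operation that preserves the control.

Let $G$ be a graph and $H$ a hypergraph, each with at least one edge. The *substitution* $G[H]$ has vertex set $V(G)\times V(H)$. Its edges are the sets
$$(\{u\}\times e)\cup(\{v\}\times e')\qquad\text{for }uv\in E(G)\text{ and }e,e'\in E(H).$$

**Lemma 11.** *We have $\tau(G[H])=\tau(G)\tau(H)$ and $g(G[H])\le g(G)g(H)$.*

*Proof.* A set $Z$ covers $G[H]$ exactly when the vertices $u$ whose copy of $H$ is covered by $Z$ form a cover of $G$. This gives the first statement.

Let $x\in P(G[H])$, and put $y_u=\min_{e\in E(H)}\sum_{w\in e}x_{u,w}$. The edges $e,e'$ in the definition are chosen separately, so $y_u+y_v\ge1$ for $uv\in E(G)$. By Theorem 2 there is a random cover $Y$ of $G$ with $\Pr[u\in Y]\le g(G)y_u$.

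If $y_u>0$, then $x_{u,\cdot}/y_u\in P(H)$. So there is a random cover $Z_u$ of $H$, independent of $Y$, with $\Pr[w\in Z_u]\le g(H)x_{u,w}/y_u$. The set $\bigcup_{u\in Y}\{u\}\times Z_u$ covers $G[H]$. It contains $(u,w)$ with probability at most $g(G)g(H)x_{u,w}$. ∎

*Proof of Theorem 3.* Let $k=2^d$ and choose $\epsilon'>0$ with $(1+\epsilon')^d\le1+\epsilon$. Take $G$ from Lemma 7 with parameter $\epsilon'$. We may assume that $G$ has an edge, since otherwise it is a Yes instance and can be replaced by a single edge.

Set $H_1=G$ and $H_{i+1}=G[H_i]$. Then $H_d$ is $k$-uniform and has polynomial size. In the Yes case, Lemmas 10 and 11 give $g(H_d)\le(1+\epsilon')^d\le 1+\epsilon$. In the No case, every cover contains at least a $(1-\epsilon')^d\ge1-d\epsilon'\ge1-\epsilon$ fraction of the vertices. ∎

*Proof of Corollary 4.* Choose $\epsilon<1/3$ with $1+\epsilon\le g$ and $C(1+\epsilon)<k(1-\epsilon)$. On a Yes instance, a $C$-approximate cover has fewer than $(1-\epsilon)n$ vertices. So does the smallest cover in a factor-$C$ decomposition of the vector $1/k$. A No instance has no such cover.

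We can therefore distinguish the cases by running the algorithm for its allotted time and checking its output. Finally, the gaps in the two cases differ by a factor greater than $C$. ∎

## 4 Set Cover with Small Sets

Substitution creates vertices of large degree, so Theorem 5 needs a different construction. As in [LY94], we express "one of these sets is chosen in full" by covering constraints. We round fractional solutions by correlated sampling, in the spirit of [KT02].

Fix $0<\delta<1/2$, a rational $\rho>0$ with $\rho^2\le\delta/16$, and $p=\lceil8/\delta\rceil$. For a large integer $R$ put
$$\mu=R^{-\delta},\qquad \eta=R^{-3},\qquad \Delta=10^5p^2R.$$
Let $\Omega=\mathbb Z_R$. The operator $\mathsf P$ keeps a symbol with probability $\rho$ and otherwise resamples it uniformly. Choose $\xi\le1/(2p)$ as in Lemma 9.

Let $N$ be the number of sites. For a site $s$ and $a\in\mathbb Z_R$, let $s+a$ be obtained by adding $a$ to every coordinate. The sites fall into orbits of size $R$.

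**Demands.** A *demand* is a tuple $(s_1,\dots,s_p)$ of sites. Its *options* are the $R$ sets $\{s_1+a,\dots,s_p+a\}$ for $a\in\mathbb Z_R$. A set of sites *meets* the demand if it contains an option.

To sample a demand, choose a right vertex $v$ and a uniform $y\in\Omega^{\Sigma\times[T]}$. For each $i$ independently, choose an edge $e_i$ at $v$, obtain $y_i$ from $y$ by one step of $\mathsf P$, and set $s_i=s(e_i,y_i)$.

The sample is *typical* if, for every $\sigma$, the strings $y_1,\dots,y_p$ all agree at $(\sigma,t)$ for at least a $\rho^p/2$ fraction of the indices $t$. Choose $T$ so that a sample is typical with probability at least $0.99$.

**The hypergraph.** Sample $100N$ demands independently. Call an orbit *crowded* if more than $\Delta$ of the $100Np$ sampled entries lie in it. Discard every sample that is not typical or has an entry in a crowded orbit.

The vertices of $H$ are the sites. Each remaining demand contributes the edges obtained by picking one site from each of its options. A set hits all these edges exactly when it meets the demand. Every degree is at most $\Delta p^R$.

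**Lemma 12.** *In the Yes case, $g(H)\le1+4\rho^{-p}\ln\Delta$ and $\tau(H)\le g(H)\,pN/R$.*

*Proof.* Take the random labeling $\lambda$ and independent uniform $t\in[T]$ and $b\in\mathbb Z_R$. Define
$$F=\{(w,y):y_{\lambda(w),t}=b\}.$$
The set $F$ contains each site with probability $1/R$. It has exactly one site in each orbit, so it contains at most one option of any demand.

Consider an option of a typical demand. The edges $e_1,\dots,e_p$ are all satisfied with probability at least $1/2$. Given such a labeling, the strings $y_i$ agree at $(\lambda(v),t)$ with probability at least $\rho^p/2$. By (1), one value of $b$ then puts the option inside $F$. So $F$ contains the option with probability at least $\kappa/R$, where $\kappa=\rho^p/4$.

Now let $x\in P(H)$ and $L=\kappa^{-1}\ln\Delta$. Let independent copies of $F$ arrive as a Poisson process of rate $R$. Put a site $s$ into $Z$ if it lies in a copy that arrives before time $Lx_s$. This happens with probability at most $Lx_s$.

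Fix a remaining demand, and let $m_a$ be the least value of $x$ on its option $a$. Picking a minimizer from each option gives an edge, so $\sum_am_a\ge1$. The demand is met if, for some $a$, a copy containing option $a$ arrives before time $Lm_a$. No copy contains two options. Hence the number of such arrivals is Poisson with mean at least $\kappa L\sum_am_a\ge\ln\Delta$. The demand is unmet with probability at most $1/\Delta$.

For each unmet demand, add option $a$ to $Z$ with probability $m_a/\sum_{a'}m_{a'}$. This probability is at most $x_s$ for every $s$ in the option. Each site lies in at most $\Delta$ options of remaining demands. The final set is therefore a cover with $\Pr[s\in Z]\le(L+1)x_s$, which proves the bound on the gap.

Finally, a site lies in at most $p$ options of one demand, so every edge has at least $R/p$ sites. The constant vector $p/R$ is thus feasible, and the bound on $\tau(H)$ follows. ∎

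**Lemma 13.** *In the No case, $\tau(H)>\mu N/10$ with probability at least $0.8$.*

*Proof.* Fix a set $S$ of at most $\mu N/10$ sites. Let $v$ be smooth with $\mathbb Ef_v\le\mu$. Let $h$ be the indicator of $\{y:\mathsf Pf_v(y)\ge\mu^{1/4}\}$, and put $\beta=\mathbb Eh$. By (2) and (3),
$$\mu^{1/4}\beta\le\mu^{1/2}\beta^{1/(1+\rho^2)}+R^{-3}.$$
If $\beta\ge R^{-2}$, dividing by the left side gives $1\le R^{-\delta/8}+R^{-3/4}$, which is false for large $R$. So $\beta<R^{-2}$.

Given $v$, each option of a sampled demand lies in $S$ with probability
$$\mathbb E[(\mathsf Pf_v)^p]\le\beta+\mu^{p/4}\le2R^{-2}.$$
The other vertices $v$ have total weight at most $0.1+\eta$. Thus $S$ meets a sampled demand with probability at most $0.1+\eta+2/R\le1/2$.

By Hoeffding's inequality, $S$ meets at least a $0.8$ fraction of the samples with probability at most $e^{-18N}$. There are at most $2^N$ choices of $S$.

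Each sampled entry is a uniform site. Given one demand, the expected number of entries in the orbit of one of its sites is at most $p+100pR$. By Markov's inequality and a union bound, the demand has an entry in a crowded orbit with probability below $0.01$. So each sample is discarded with probability at most $0.02$. With probability at least $0.9$, at least a $0.8$ fraction of the samples remain. The lemma follows. ∎

*Proof of Theorem 5.* Given $B$, take the largest $R$ with $\Delta p^R\le B$. Then $R=\Theta_\delta(\ln B)$. In the Yes case, $g(H)=O_\delta(\ln\ln B)$ and $\tau(H)=O_\delta(N\ln R/R)$. For large $B$, a $(\ln B)^{1-2\delta}$-approximate cover then has at most $\mu N/10$ sites. In the No case such a cover exists with probability at most $0.2$. Replacing $\delta$ by $\delta/2$ gives the theorem. ∎

## 5 Unique Games with Uniform Completeness

In this section we prove Theorem 6. Its notation is independent of Sections 2–4. Call a system of constraints *$\epsilon$-uniformly satisfiable* if some random assignment violates each constraint with probability at most $\epsilon$. We describe systems by sampling rules and represent the probabilities by repeating constraints.

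A *projection game* is defined like a unique game, except that $\pi_e$ is any map from the left alphabet to the right alphabet. For every $\gamma>0$ it is NP-hard to distinguish value 1 from value at most $\gamma$, over alphabets depending only on $\gamma$ [ALM+98, Raz98]. We use two more results.

**Theorem 14** (Dinur, Steurer [DS14]). *If a projection game has value at most $1-\gamma$, then its $t$-fold parallel repetition has value at most $(1-\gamma^2/16)^t$.*

Vector spaces are over $\mathbb F_2$ unless we say otherwise. For a linear functional $l$ and a vector $a$, we write $la$ for the map $x\mapsto l(x)a$.

**Theorem 15** (Khot, Minzer, Safra [KMS23]; for the matrix form see [BKS19, EKL23]). *For every $\eta>0$ there are $\alpha>0$ and $d$ with the following property. Let $\dim K$ be large enough, and let $\dim E$ be large enough in terms of $\dim K$. Let $S\subseteq\mathrm{Hom}(E,K)$ be nonempty. Suppose $\Pr[M+la\in S]\ge\eta$ for independent uniform $M\in S$, $l\in E^*$ and $a\in K$. Then $S$ has density at least $\alpha$ in a coset of $\mathrm{Hom}(E/E_0,K_0)$, for some $E_0\subseteq E$ of dimension at most $d$ and some $K_0\subseteq K$ of codimension at most $d$.*

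### 5.1 Linear equations

We change the noise in Håstad's test [Hås01] so that no equation is exceptional.

**Lemma 16.** *Fix an integer $T\ge1$. Given equations over $\mathbb F_2$ in three distinct variables each, it is NP-hard to distinguish $(1/T)$-uniformly satisfiable systems from systems of value less than $3/4$.*

*Proof.* Start with a projection game whose value is either 1 or less than $1/(18T)$. Let $\Sigma_1,\Sigma_2$ be its left and right alphabets. Each right vertex $v$ has a table $A_v:\mathbb F_2^{\Sigma_2}\to\mathbb F_2$. Each left vertex $w$ has two tables $B_w,B'_w:\mathbb F_2^{\Sigma_1\times[T]}\to\mathbb F_2$. The tables are folded: complementary inputs share one variable and have complementary values.

Choose an edge $e=(w,v)$ and uniform inputs $f,h$ for $A_v,B_w$. For each $\sigma\in\Sigma_1$ independently, choose one index $t(\sigma)\in[T]$ and a uniform bit $\mu(\sigma,t(\sigma))$. All other entries of $\mu$ are zero. The equation is
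$$A_v(f)+B_w(h)+B'_w(h+f\circ\pi_e+\mu)=0,$$
where $\pi_e$ ignores the index $t$.

Given a satisfying labeling $\lambda$, choose a uniform $t$. Set $A_v(f)=f(\lambda(v))$ and $B_w(h)=B'_w(h)=h(\lambda(w),t)$. A fixed equation fails only if $t=t(\lambda(w))$, which has probability $1/T$.

Conversely, suppose some tables satisfy at least $3/4$ of the equations. View them as $\pm1$-valued. Fourier expansion gives
$$\frac12\le\mathbb E_e\sum_{Y\subseteq\Sigma_1\times[T]}\widehat A_v(Y^e)\,\widehat B_w(Y)\,\widehat{B'_w}(Y)\prod_\sigma\Big(1-\frac{|Y\cap(\{\sigma\}\times[T])|}{T}\Big),$$
where $Y^e$ is the set of labels with an odd number of preimages in $Y$. The product is at most $e^{-|Y|/T}$, so the terms with $|Y|>2T$ contribute less than $1/6$. By Cauchy–Schwarz,
$$\mathbb E_e\sum_{|Y|\le2T}\widehat A_v(Y^e)^2\,\widehat B_w(Y)^2\ge\frac19.$$
Let each vertex sample a set according to the squared coefficients of $A_v$ or $B_w$. The set is nonempty by folding. Label the vertex with a random member, dropping the index $t$ on the left. This satisfies an expected fraction at least $1/(18T)$ of the edges. ∎

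### 5.2 A stable nonlinear decoder

A *gadget over $K$* is a triple $(V,D,\nu)$. Here $V\supseteq K$ is a finite vector space, $\nu$ is a rational distribution on $V$, and $D:V\to K$ satisfies $D(x+c)=D(x)+c$ for all $c\in K$. We want noise that rarely changes $D$ but is often seen by linear maps.

**Lemma 17.** *For every $0<\epsilon<1$ there is an integer $r$ such that, for spaces $K$ of arbitrarily large dimension, some gadget over $K$ has the following properties.*

*(i) Every $a$ in the support of $\nu$ has $\Pr_x[D(x+a)\ne D(x)]\le\epsilon$, for uniform $x\in V$.*

*(ii) Every linear map $\Phi$ on $V$ with $\mathrm{rank}(\Phi|_K)\ge r$ has $\Pr_{a\sim\nu}[\Phi a\ne0]\ge1/3$.*

*Proof.* Let $q$ be a large power of two and $K=\mathbb F_q^3$. Identify $K^*$ with $K$ by $\langle z,x\rangle=\mathrm{Tr}(z\cdot x)$. A *line* is a one-dimensional $\mathbb F_q$-subspace of $K$. There are $1/\theta$ lines, where $\theta=1/(q^2+q+1)$.

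**One block.** Put $Q(x)=(x_2x_3,\,x_1x_3,\,x_1x_2)$. Then
$$Q(x+a)=Q(x)+Q(a)+x\times a,$$
where the cross product $x\times a$ lies in $a^\perp$. In particular, $Q$ is additive on each line.

Let $W=K\times K$, with $K$ embedded as the second factor, and define $D_W(x,y)=y+Q(x)$. For a line $A$, the set
$$W_A=\{(a,Q(a)+b):a\in A,\ b\in A^\perp\}$$
is an $\mathbb F_2$-subspace of size $q^3$. Adding the displayed element to $(x,y)$ changes $D_W$ by $b+x\times a$. This change is zero for exactly $q$ elements of $W_A$. So a uniform nonzero element of $W_A$ leaves $D_W$ unchanged with probability $(q-1)/(q^3-1)=\theta$.

Now let $S\subseteq K^*$ be a subspace of dimension $j$. A linear choice of extensions of these functionals to $W$ has the form
$$\lambda_z(x,y)=\langle G(z),x\rangle+\langle z,y\rangle\qquad(z\in S),$$
where $G:S\to K$ is linear. Suppose $z\ne0$ and $\lambda_z$ vanishes on $W_A$. Taking $a=0$ shows that $z\in A$. Taking $a=tz$ and $b=0$ gives $\mathrm{Tr}(t\,G(z)\cdot z+t^2z_1z_2z_3)=0$ for all $t\in\mathbb F_q$. Hence
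$$G(z)\cdot z=\sqrt{z_1z_2z_3}.\tag{4}$$

Call $S$ *generic* if its nonzero elements lie on distinct lines and, for every linear $G$, at most $3j$ of them satisfy (4).

**Claim 1.** *A uniform $j$-dimensional subspace is generic with probability $1-O_j(1/q)$.*

*Proof.* Take independent uniform $Y_{ic}\in\mathbb F_q$, for $i\in[j]$ and $c\in[3]$. For $s\in\mathbb F_2^j$ put $y_c(s)=\sum_is_iY_{ic}$ and $z(s)=(y_c(s)^2)_{c\in[3]}$. With probability $1-O_j(1/q)$, the vectors $z(s)$ for $s\ne0$ are nonzero and lie on distinct lines. Conditioned on being injective, the linear map $z$ has a uniform image.

Fix a set $I$ of $3j+1$ nonzero vectors $s$. On $I$, equation (4) is the linear system
$$\sum_{i,c}G_{ic}\,s_i\,y_c(s)^2=y_1(s)y_2(s)y_3(s)\qquad(s\in I)\tag{5}$$
in $3j$ unknowns $G_{ic}$. We show that it has no solution over the field $\mathbb F_2(Y)$ of rational functions.

This field has the squarefree monomials as a basis over its subfield $\mathbb L=\mathbb F_2(Y_{ic}^2)$. The matrix of (5) has entries in $\mathbb L$. Suppose there is a solution. Taking the coefficient of $Y_{i1}Y_{i'2}Y_{i''3}$ shows that the function $s\mapsto s_is_{i'}s_{i''}$ on $I$ lies in the $\mathbb L$-span of the columns. Each column lies in the $\mathbb L$-span $\mathcal Q$ of the functions $s_is_{i'}$. Repeated indices are allowed throughout.

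It follows that the column span equals $\mathcal Q$, and that $\mathcal Q$ is closed under multiplication by coordinates. So $\mathcal Q$ contains every nonconstant monomial. Since $0\notin I$, these span all functions on $I$. This gives $|I|\le3j$, a contradiction.

Thus some combination of the equations, with polynomial coefficients, has left side zero and a nonzero polynomial as right side. This polynomial does not depend on $q$. By the Schwartz–Zippel lemma it vanishes with probability $O_j(1/q)$. A union bound over $I$ proves the claim. ◇

**Gluing.** Given a gadget $(V,D,\nu)$, write $V=K\oplus V^\circ$. Let $\mathcal J$ be the set of linear isomorphisms $J:K\to W_A$, over all lines $A$. Define
$$V'=W\oplus\bigoplus_{J\in\mathcal J}V^\circ,\qquad D'\big(w,(x_J)_J\big)=D_W\Big(w+\sum_JJ\big(D(x_J)\big)\Big).$$
For $c\in K$ and $x\in V^\circ$, let $\iota_J(c+x)\in V'$ have $Jc$ in the component $W$, have $x$ in the component $J$, and be zero elsewhere. Let $\nu'$ be the distribution of $\iota_J(a)$, for uniform $J$ and $a\sim\nu$. Then $(V',D',\nu')$ is a gadget over $K\subseteq W$.

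Call $\Pr_{x,a}[D(x+a)\ne D(x)]$ the *error* of a gadget. Adding $\iota_J(a)$ changes the argument of $D_W$ by $J(D(x_J+a)+D(x_J))$. The vector to which $J$ is applied has a distribution independent of $J$, and it is nonzero with probability equal to the old error. Its image is then a uniform nonzero element of $W_A$. The argument of $D_W$ is uniform and independent of this change. So gluing multiplies the error by $1-\theta$.

Start with $(K,\mathrm{id},\text{uniform})$ and glue $\lceil\theta^{-1}\ln(10/\epsilon)\rceil$ times. Then glue once more, using $K$, the identity and $GL(K)$ in place of $W$, $D_W$ and $\mathcal J$. This last step preserves the error, which is now at most $\epsilon/10$.

**Tracking rank.** Let $h_j=1+\frac12+\dots+\frac1j$, with $h_0=0$. Choose $r$ with $h_r\ge40(\ln(10/\epsilon)+1)$. This choice does not depend on $q$.

Given $\Phi$ as in (ii), choose an $r$-dimensional space $\Lambda$ of functionals that factor through $\Phi$ and restrict injectively to $K$. Sample the noise from the outermost gluing inward. After each choice of $J$, replace $\Lambda$ by a subspace of $\Lambda\circ\iota_J$ that has the same restriction to $K$ and restricts injectively. Let $S=\Lambda|_K$. Since $J$ is a uniform isomorphism onto its image, after every step $S$ is uniform given its dimension.

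Consider a step through a block, with $\dim S=j$. The dimension lost is that of $\{z\in S:\lambda_z|_{W_A}=0\}$, where $A$ is a fresh uniform line.

- If $S$ is generic, at most one dimension is lost, and this has probability at most $3j\theta$.
- Otherwise a loss still requires $S\cap A\ne\{0\}$, which has probability at most $2^r\theta$.

By Claim 1, the expected decrease of $h_{\dim S}$ in the step is at most $3\theta+O_r(1/q)\theta\le4\theta$. The total expected decrease is therefore at most $h_r/10$. So $S$ ends nonzero with probability at least $0.9$. In that case it detects the final uniform noise with probability at least $1/2$. Hence $\Pr[\Phi a\ne0]\ge0.45$.

By Markov's inequality, the vectors $a$ that violate (i) have mass at most $0.1$. Condition $\nu$ on the others. Now (i) holds, and the probability in (ii) is at least $0.35$. ∎

### 5.3 The game

**Lemma 18.** *For every $0<\epsilon<1/20$ there is an alphabet over which it is NP-hard to distinguish $2\epsilon$-uniformly satisfiable unique games from games of value less than $0.9$.*

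*Proof.* We choose the constants in the following order.

1. Take $r$ from Lemma 17 and put $\eta=2^{-r-1}$.
2. Take $\alpha,d$ from Theorem 15.
3. Take a gadget $(V,D,\nu)$ over a space $K$ whose dimension $\ell$ is large enough for Theorem 15 and satisfies $2^{d-\ell}\le\alpha/2$.
4. Take a large integer $m$, and a system from Lemma 16 with $T\ge m/\epsilon$.

**Construction.** For a tuple $U$ of $m$ equations, let $X_U\subseteq(\mathbb F_2^3)^m$ be the product of their planes of satisfying triples. Embed $X_U$ as an affine hyperplane $\{h=1\}$ in a vector space $E_U$ of dimension $2m+1$. Affine maps on $X_U$ are then linear maps on $E_U$.

Every affine map $M:X_U\to V$ has a unique expression as a constant plus one term for each block $i\in[m]$. The term has one of three forms:

- zero;
- $x_{i,t}b$, with $t\in[3]$ and $b\ne0$;
- $x_{i,1}b+x_{i,2}b'$, with $b,b'$ linearly independent.

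Replace each coordinate by the variable of the system that it represents. This gives an affine map $\widetilde M$ on assignments of the whole system. If an assignment $x$ satisfies $U$, then $\widetilde M(x)=M(x|_U)$.

The game has alphabet $K$, with one left and one right vertex for each class $\widetilde M+K$. Fix a representative of each class. A labeling of one side is then a function $f$ satisfying
$$f(\widetilde M+c)=f(\widetilde M)+c\qquad(c\in K).\tag{6}$$
Write $f_U(M)=f(\widetilde M)$. To sample an edge, choose uniform $U$, $M\in\mathrm{Hom}(E_U,V)$ and $l\in E_U^*$, and choose $a\sim\nu$. The left and right labelings $f,f'$ must satisfy
$$f_U(M)=f'_U(M+la).$$
This constraint is a translation of $K$. The game has polynomial size.

**The Yes case.** Take the random assignment $x$ and an independent uniform $s\in V$. On both sides use $f(\widetilde M)=D(\widetilde M(x)+s)$.

Fix any edge. The assignment satisfies $U$ except with probability $m/T\le\epsilon$. If it does, the two arguments of $D$ differ by $0$ or $a$, and the first is uniform because of $s$. By Lemma 17(i), the edge fails with total probability at most $2\epsilon$.

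**The No case.** Suppose $f,f'$ satisfy at least a $0.9$ fraction of the edges. The characters of $\mathrm{Hom}(E_U,V)$ are $M\mapsto(-1)^{\mathrm{tr}(\Phi M)}$, for $\Phi\in\mathrm{Hom}(V,E_U)$. Since $\mathrm{tr}(\Phi\, la)=l(\Phi a)$, the step $M\mapsto M+la$ has eigenvalue $\Pr_a[\Phi a=0]\ge0$ on $\Phi$. By Cauchy–Schwarz we may assume $f=f'$.

Give $\Phi$ the weight $\sum_{y\in K}\widehat{1_{f_U=y}}(\Phi)^2$. These weights sum to 1. By Lemma 17(ii), the eigenvalue is at most $2/3$ when $\mathrm{rank}(\Phi|_K)\ge r$. So, on average over $U$, weight at least $0.7$ lies on characters with $\mathrm{rank}(\Phi|_K)<r$.

If $a$ is instead uniform in $K$, the eigenvalue is $2^{-\mathrm{rank}(\Phi|_K)}$. Hence
$$\Pr_{U,M,l,\ a\in K}\big[f_U(M)=f_U(M+la)\big]\ge2\eta.\tag{7}$$
For a subspace $K_0\subseteq K$, call a coset $M+\mathrm{Hom}(E_U,K_0)$ a *$K_0$-fiber*.

**Claim 2.** *There is $\gamma>0$, independent of $m$, for which the following exist: a subspace $K_0\subseteq K$, a character $\chi$ of $K$, a vector $c_0\in K_0$, and functions $\psi_U$ with*
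$$\mathbb E_{U,M}\big[\chi(f_U(M))\,\psi_U(M)\big]\ge\gamma.$$
*On each $K_0$-fiber $M_0+\mathrm{Hom}(E_U,K_0)$, either $\psi_U=0$, or $\psi_U(M_0+N)=\pm(-1)^{\mathrm{tr}(\Phi N)}$ for a fixed sign and a linear map $\Phi:K_0\to E_U$ with $\Phi c_0\in X_U$.*

*Proof.* Call a $K_0$-fiber *rich* if it contains a coset of $\mathrm{Hom}(E_U/E_0,K_0)$, with $\dim E_0\le d$, on an $\alpha$ fraction of which $f_U$ is constant. Call $(U,M)$ *poor* if it lies in no rich fiber with $K_0$ of codimension at most $d$.

Partition the poor pairs by $U$, by their $K$-fiber and by the value of $f_U$. By Theorem 15, the step in (7) stays inside any one part with probability less than $\eta$. Both ends of the step are uniform, so (7) gives $2\eta\le\eta+2\Pr[\text{not poor}]$. Thus at least an $\eta/2$ fraction of the pairs are not poor.

Consider the coset inside a rich fiber, with popular value $y$. Expand
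$$1_{f_U=y}=2^{-\ell}\sum_\chi\chi(f_U)\chi(y).$$
The characters trivial on $K_0$ contribute at most $2^{d-\ell}\le\alpha/2$. So for some $\chi$ nontrivial on $K_0$, the function $\chi(f_U)$ has average at least $\alpha/2$ in absolute value on the coset.

The coset has index at most $2^{\ell d}$ in the fiber. Its average is therefore a signed sum of at most $2^{\ell d}$ Fourier coefficients of $\chi(f_U)$ on the fiber. One of them, say at $\Phi$, has absolute value at least $\alpha2^{-\ell d-1}$.

The number of pairs $(K_0,\chi)$ depends only on $\ell$. Fix the pair for which such a coefficient exists most often, and fix $c_0\in K_0$ with $\chi(c_0)=-1$. By (6), adding the constant map $hc_0$ negates $\chi(f_U)$. A nonzero coefficient at $\Phi$ therefore requires $h(\Phi c_0)=1$, that is, $\Phi c_0\in X_U$.

On each fiber with such a coefficient, let $\psi_U$ be its character, signed to correlate positively. Put $\psi_U=0$ on the other fibers. ◇

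We use $\psi_U$ to win a two-prover game with advice. Put $\beta=m^{-2/3}$ and choose a uniform $U$. Form a tuple $O$ by replacing each equation, independently with probability $\beta$, by a uniformly chosen variable in it. Define $X_O$ and $E_O$ as before, with a factor $\mathbb F_2$ for each such variable. Let $\pi:E_U\to E_O$ be the coordinate projection.

Choose a uniform $M'\in\mathrm{Hom}(E_O,V)$. The first prover receives $U$ and $M'\pi\bmod K_0$, and answers $x\in X_U$. The second receives $O$ and $M'\bmod K_0$, and answers $x'\in X_O$. They win if $\pi x=x'$.

**Claim 3.** *For large $m$, the provers can win with probability at least $(\gamma/4)^3$.*

*Proof.* Fix $U$. The constant term of $M'\pi$ is uniform and independent of its linear parts, which are independent across blocks. Each linear part ranges over a set of size $|V|^2$, and is uniform unless its block is replaced. The $\chi^2$-divergence of $M'\pi$ from uniform is thus at most $(1+\beta^2|V|^2)^m-1$, which tends to zero. For large $m$, Claim 2 gives
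$$\mathbb E\big[\chi(f_U(M'\pi))\,\psi_U(M'\pi)\big]\ge\gamma/2.\tag{8}$$

By the rule defining the expressions, $\widetilde{M'\pi}$ depends only on $O$ and $M'$. We may therefore write $f_U(M'\pi)=f_O(M')$.

The first prover knows the fiber of $M'\pi$. It answers $\Phi c_0$ if $\psi_U$ is nonzero there. The second prover knows the fiber of $M'$. It samples $\Phi'$ according to the squared Fourier coefficients of $\chi(f_O)$ on that fiber, and answers $\Phi'c_0$ if this lies in $X_O$. In all other cases they answer arbitrarily.

Condition on $U$, $\pi$ and the fiber of $M'$. The expectation in (8) is then either zero or, up to sign, the second prover's Fourier coefficient at $\pi\Phi$. So with probability at least $\gamma/4$, the map $\Phi$ is defined and that coefficient has absolute value at least $\gamma/4$. The second prover then samples $\Phi'=\pi\Phi$ with probability at least $(\gamma/4)^2$, and the provers win. ◇

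On the other hand, write $M'$ as a constant plus block terms. Call a block *clean* if it was replaced by a variable and that variable's coefficient lies in $K_0$. Blocks are clean independently with probability $\beta|K_0|/|V|$, regardless of their equations and variables.

Condition on the set of clean blocks, the constant term and all data in the other blocks. This fixes the advice. On the clean blocks the provers play independent copies of the game that compares a satisfying triple for an equation with a value for one of its variables.

The system has value less than $3/4$, so this game has value at most $11/12$. Put $\kappa=1/(16\cdot12^2)$. By Theorem 14, the provers win with probability at most
$$\mathbb E\big[(1-\kappa)^{\#\text{clean blocks}}\big]=\Big(1-\kappa\beta\frac{|K_0|}{|V|}\Big)^m\le\exp\big(-\kappa m^{1/3}/|V|\big).$$
For large $m$ this contradicts Claim 3. The required $m$ does not depend on $T$, so the order of the constants is valid. This proves Lemma 18. ∎

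*Proof of Theorem 6.* Choose an integer $j\ge2/\xi^2$. By Theorem 14 there is $t$, depending only on $\xi$, such that $t$-fold repetition turns value $0.9$ into value at most $\xi^2/4$. Apply Lemma 18 with $2\epsilon\le\xi/(jt)$, and repeat the game $t$ times. In the Yes case, using the random labeling in every coordinate violates each edge with probability at most $\xi/j$.

We finish with a step modeled on [KR08]. Let the repeated game have $n$ edges. For each left vertex $w$ and each $j$-tuple of edges at $w$, create $\lceil n^j/\deg(w)^{j-1}\rceil$ new left vertices carrying copies of those $j$ edges. Delete the old left vertices. The new game is left-regular and has polynomial size. In the Yes case, give each new vertex the label of its $w$. It is happy with probability at least $1-\xi$.

For the No case, fix the right labels. Each edge then proposes one label for its left endpoint. A uniform new vertex comes from $w$ with probability at most $2\deg(w)/n$. Given $w$, its edges are independent and uniform.

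Two independent edges at $w$ propose the same label with probability at most the largest fraction of edges at $w$ that one label satisfies. So two distinct positions of a uniform new vertex agree with probability at most $2\cdot\xi^2/4$. If $\phi$ is the fraction of satisfied edges at that vertex, then
$$(\mathbb E\phi)^2\le\mathbb E\phi^2\le\frac1j+\frac{\xi^2}2\le\xi^2.$$
Thus the value is at most $\xi$. ∎

## 6 Concluding Remarks

The Carr–Vempala theorem has no polynomial-time version whose factor depends only on the gap, unless P = NP. This is true even for an explicit system $Ax\ge\mathbf 1$ with a 0/1 matrix. An explanation of the good experimental behavior of FDT must therefore use more about the instances than their gap.

Three questions remain open.

1. When the frequency bound $k$ is not a power of two, Theorem 3 places the threshold between $2^{\lfloor\log_2k\rfloor}$ and $k$. What is its value for $k=3$?
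2. Can the gap $O(\ln\ln B)$ in Theorem 5 be reduced to $1+\epsilon$?
3. Do similar limits hold for the other two test problems of [CHP20], tree augmentation and 2-edge-connected multi-subgraphs?
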